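\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\Vdash}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Fam}{\mathcal{K}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\Dia}{\Diamond}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\EK}{\mathsf{E}}

\title{Restricting the frames can give test-free PDL\\
Craig Interpolation without collapsing the star}
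\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gattinger recently showed that Propositional Dynamic Logic (PDL) without tests lacks Craig interpolation, already with one atomic program.
We ask whether interpolation for this one-program language can be restored by restricting the frames, without bounding their distances and thereby making the Kleene star redundant.
It can: a non-effective construction gives continuum many logics of classes of finite frames which have interpolation and in which neither the star nor tests can be eliminated.

We also give a general obstruction.
Interpolation fails whenever the frames contain paths through arbitrarily many states with disjoint neighbourhoods of arbitrarily large radius.
Hence over symmetric, deterministic and universal Horn classes, interpolation does force the star to collapse.
Similarly, a normal extension of common knowledge logic over symmetric frames has the Beth property only if common knowledge is a finite iteration of ``everybody knows''.
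\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL)~\cite{FL79} has one modality for each regular program.
Borzechowski et al.~\cite{Bor26} proved that it has Craig interpolation.
Gattinger~\cite{Gat26} then showed that its test-free fragment does not, using only the modalities $[a]$ and $[a^*]$.

So test-free PDL can be repaired by enlarging the language.
Here we keep the language and add axioms instead, by restricting the class of frames.
There is a cheap way to do this.
Over transitive frames $[a^*]p$ is equivalent to $p\land[a]p$, and test-free PDL with one program becomes the modal logic $\mathsf{K4}$, which has interpolation.
More generally, the star \emph{collapses} over a class of frames if there is a bound $n$ such that whatever is reachable is reachable in at most $n$ steps.
Our question is:
\begin{quote}
Is there a class of frames over which test-free PDL has interpolation although the star does not collapse?
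\end{quote}

We show that there is.
We also show that no such class is found among the symmetric, deterministic or universal Horn classes, or among those whose basic modal logic is $\mathsf{K}$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basics} fixes notation.
Section~\ref{sec:overview} states the results and outlines the main construction.
The obstruction is proved in Section~\ref{sec:scattered} and the classes with interpolation are built in Section~\ref{sec:corridor}.
These two sections can be read independently.
Section~\ref{sec:method} says what the proofs rely on and what they leave open.

\section{Related Work}\label{sec:related}

Maksimova~\cite{Mak91} showed that temporal logics with ``next'' lack the Beth property, and hence interpolation.
Studer~\cite{Stu09} adapted her argument to common knowledge over all frames and, with at least two agents, over transitive frames.
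Gattinger~\cite{Gat26} handled test-free PDL over all frames, where programs can also count steps modulo a number.
We use his description of programs by semilinear sets, and our set $\Delta_1$ is a variant of his $\Gamma_1$.
His proof rests on a purpose-built model.
Our obstruction has to work in whichever frames a class happens to contain.
For deterministic frames it overlaps with~\cite{Mak91}.

On the positive side, Gheerbrant and ten Cate~\cite{GtC09} restore interpolation over linear time by extending the language.
Maksimova~\cite{Mak89} found continuum many extensions of provability logic with interpolation, but these are transitive, so the star collapses.
We know of no earlier extension of one-program test-free PDL with interpolation in which it does not collapse.

Our construction uses two known techniques.
Building a model from pairs of equivalent states or of their types is standard in the study of interpolation~\cite{MV97,tC05,JW21}.
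Representing a set of states by an extra state that sees it, and marking sorts by letterless formulas, are familiar from simulations between modal logics~\cite{KW99}.

\section{Basics}\label{sec:basics}

We use the syntax and semantics of~\cite{Gat26} with a single atomic program $a$.
Test-free programs are built from $a$ by $\cup$, $;$ and ${}^*$.
A \emph{frame} is a pair $(W,R)$, where $R$ interprets $a$, and $x$ \emph{sees} $y$ if $xRy$.
The \emph{ball} $B_k(x)$ is the set of states reachable from $x$ in at most $k$ steps.
We write $\Box$ and $\Dia$ for $[a]$ and $\dia{a}$.
A formula is \emph{basic} if it has no other modalities.
For standard facts about modal logic we refer to~\cite{BRV01}.

\begin{definition}
Let $\Cl$ be a class of frames.
An \emph{interpolant} for $\phi\to\psi$ over $\Cl$ is a formula $\theta$ whose letters occur in both $\phi$ and $\psi$, such that $\phi\to\theta$ and $\theta\to\psi$ are valid over $\Cl$.
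A language \emph{has interpolation over $\Cl$} if each of its implications valid over $\Cl$ has an interpolant in that language.
The star \emph{collapses} over $\Cl$ if there is an $n$ such that $R^*=R^0\cup\dots\cup R^n$ in all frames of $\Cl$.
\end{definition}

We always allow $a$ in interpolants, which makes no difference.
If $a$ does not occur in $\phi$, substitute $\top$ and $\bot$ for the unshared letters of $\phi$ in all possible ways; the disjunction of the results is an interpolant without $a$.
The case of $\psi$ is dual.

\begin{fact}[{\cite[Section~5]{Gat26}}]\label{f:lengths}
For each test-free program $\alpha$ there is a semilinear, hence ultimately periodic, set $L(\alpha)\subseteq\Nats$ such that in every frame $\alpha$ is interpreted by $\bigcup_{n\in L(\alpha)}R^n$.
\end{fact}

\begin{fact}[\cite{MV97}, see also~\cite{tC05}]\label{f:horn}
The basic language has interpolation over every class of frames defined by universal Horn sentences.
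\end{fact}

None of the translations in this paper introduces new letters.

\begin{lemma}\label{l:normal}
\begin{enumerate}
\item[(i)] Each test-free formula is equivalent to one whose only modalities are $\Dia$ and $\dia{(a^d)^*}$, for a single $d\geq1$.
\item[(ii)] The star collapses over $\Cl$ iff each test-free formula is equivalent over $\Cl$ to a basic one.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $d$ be a common period of the sets $L(\alpha)$ for the programs in the formula.
Each $L(\alpha)$ has the form $F\cup(G+d\Nats)$ with $F,G$ finite.
Replace $\dia{\alpha}\chi$ by $\bigvee_{n\in F}\Dia^n\chi\lor\bigvee_{n\in G}\Dia^n\dia{(a^d)^*}\chi$.

(ii) Suppose the star collapses with bound $n$.
A path of length at least $d(n+1)$ contains $d$ consecutive segments of length $n+1$, and each can be replaced by a shorter one.
Among the $d$ savings, some nonempty subfamily has a sum divisible by $d$.
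So the path can be shortened without changing its length modulo $d$.
Hence $\dia{(a^d)^*}\chi$ is equivalent to $\bigvee_{j\leq n}\Dia^{dj}\chi$.

Conversely, suppose $\dia{a^*}p$ is equivalent to a basic formula of modal depth $n$.
If $y\notin B_n(x)$, that formula has the same value at $x$ for $p=\{y\}$ and for $p=\varnothing$.
So $y$ is not reachable from $x$.
\end{proof}

\section{Results and Overview}\label{sec:overview}

Our main result answers the question from the introduction.

\begin{theorem}\label{t:main}
There is a class $\Cl$ of finite frames such that
\begin{enumerate}
\item[(i)] test-free PDL has interpolation over $\Cl$, with interpolants using only $[a]$ and $[a^*]$;
\item[(ii)] the star does not collapse over $\Cl$;
\item[(iii)] $\dia{(p?;a)^*}r$ is not equivalent over $\Cl$ to a test-free formula.
\end{enumerate}
There are continuum many such classes with pairwise different test-free logics.
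\end{theorem}

The obstruction that such a class has to avoid is the following.

\begin{definition}
A frame is \emph{$k$-scattered} if it has states $y_1R^*y_2R^*\cdots R^*y_k$ whose balls $B_k(y_i)$ are pairwise disjoint.
A class is \emph{scattered} if it contains a $k$-scattered frame for every $k$.
\end{definition}

We fix two sets of formulas, with shared letters $p$ and $r$:
\begin{align*}
\Delta_1&:=\{\,s,\ [a^*](s\to\lnot r),\ [a^*]((s\land p)\to\Box s)\,\}\\
\Delta_2&:=\{\,q,\ [a^*]\big((q\land\lnot r)\to(p\land\Box(q\lor t))\big),\ [a^*](t\to\Box t),\ \dia{a^*}(\lnot q\land\lnot t)\,\}
\end{align*}

\begin{theorem}\label{t:scattered}
The implication $\bigwedge\Delta_1\to\lnot\bigwedge\Delta_2$ is valid on all frames, but it has no test-free interpolant over any scattered class.
\end{theorem}

Its consequences for familiar classes are Corollaries~\ref{c:basic} and~\ref{c:dichotomy}.
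A variant for common knowledge is Theorem~\ref{t:ck}.

The proof of Theorem~\ref{t:main} has four steps.
\begin{enumerate}
\item[(1)] We use frames with a long corridor, so that the star does not collapse.
Almost all states see the entry of the corridor, so that balls meet.
Each frame consists of a prescribed \emph{core} and arbitrarily many further states.
\item[(2)] Two models that agree on the core up to a certain modal depth can be amalgamated.
So an interpolant only needs to inspect the current state and the core (Lemma~\ref{l:amalgam}).
\item[(3)] The cores have unbounded size, but we can add to each core a table of correct answers, and a single formula can read all these tables (Lemmas~\ref{l:table} and~\ref{l:repair}).
\item[(4)] Adding tables makes further implications valid.
We therefore treat all implications in turn, and at each step we set aside one core that is never changed again.
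\end{enumerate}

\section{Scattered Frames and Failure of Interpolation}\label{sec:scattered}

\begin{lemma}\label{l:unsat}
The set $\Delta_1\cup\Delta_2$ is not satisfiable.
\end{lemma}
\begin{proof}
Suppose it holds at $x_0$, and take a path $x_0R\cdots Rx_n$ with $x_n\models\lnot q\land\lnot t$.
No $x_i$ satisfies $t$, since $t$ is inherited by successors.
If $i<n$ and $x_i\models s\land q$, then $x_i\models\lnot r$, hence $x_i\models p\land\Box(q\lor t)$, hence $x_{i+1}\models s\land q$.
By induction $x_n\models q$, a contradiction.
\end{proof}

Fix a formula $\theta$ in the form of Lemma~\ref{l:normal}(i), with period $d$, modal depth $m$ and set of subformulas $\Sigma$.
Put $h:=d\,|\Sigma|$.
The \emph{view} from a state $x$ under a valuation $V$ is
\[
N_V(x):=\{(\chi,\,n\bmod d)\mid \chi\in\Sigma,\ xR^nx'\text{ and }x'\models_V\chi\text{ for some }x'\}.
\]
It has at most $h$ elements.
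Write $N+l$ for the result of adding $l$ modulo $d$ to all second components of $N$. Then
\begin{equation}\label{e:view}
xR^lx'\quad\text{implies}\quad N_V(x')+l\subseteq N_V(x).
\end{equation}
In particular, the size of the view cannot increase along a path.

\begin{lemma}\label{l:local}
Let $yR^*z$, and let $V,V'$ be valuations such that
\begin{enumerate}
\item[(a)] $V$ and $V'$ agree on $B_m(y)$ and on all states that do not reach $z$;
\item[(b)] $N_V(z)=N_{V'}(z)$ and $|N_V(y)|=|N_{V'}(y)|=|N_V(z)|$.
\end{enumerate}
Then $\theta$ has the same truth value at $y$ under $V$ and $V'$.
\end{lemma}
\begin{proof}
We claim that $N_V(x)=N_{V'}(x)$ for every $x$ reachable from $y$.
If $x$ does not reach $z$, the valuations agree on all states reachable from $x$, and the claim follows.
If $xR^lz$, then $|N_V(z)|\leq|N_V(x)|\leq|N_V(y)|$.
By (b) and~\eqref{e:view} we get $N_V(x)=N_V(z)+l$, and likewise for $V'$.
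This proves the claim.

A subformula $\dia{(a^d)^*}\chi$ holds at $x$ iff $(\chi,0)$ is in the view from $x$.
So these subformulas have the same values under $V$ and $V'$ throughout $B_m(y)$, and by (a) so do the letters.
The formula $\theta$ is built from them with Boolean connectives and at most $m$ nested $\Dia$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:scattered}]
Validity is Lemma~\ref{l:unsat}.
Suppose $\theta$ as above is an interpolant over a scattered class.
Let $M:=2h+3$ and take a $k$-scattered frame in the class, where $k:=\max(M^2,m+1)$.
Among its $k$ witnessing states, either $M$ lie in one strongly connected component or $M$ lie in pairwise different components.
Keep these $M$ states and call them $y_1,\dots,y_M$, in their original order.

For $i<M$ and $I\subseteq\{1,\dots,M-1\}$ define
\begin{gather*}
X_i:=\{x\in B_{m+1}(y_i)\setminus B_m(y_i)\mid xR^*y_{i+1}\},\\
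V_I(p):=\bigcup_{i<M}B_m(y_i),\qquad V_I(r):=\bigcup_{i\in I}X_i.
\end{gather*}
If $i\notin I$, then $\Delta_1$ holds at $y_i$ when $s$ is interpreted as $B_{m+1}(y_i)$, because the balls are disjoint.
If $i\in I$, interpret $q$ as $B_m(y_i)\cup X_i$ and $t$ as the set of states that do not reach $y_{i+1}$.
Then $\Delta_2$ holds at $y_i$, with $y_{i+1}$ witnessing the last formula.
Since $\theta$ contains only $p$ and $r$, for all $i<M$ we obtain
\begin{equation}\label{e:reads}
y_i\models_{V_I}\theta\quad\text{iff}\quad i\notin I.
\end{equation}
We write $N_I$ for $N_{V_I}$ and contradict~\eqref{e:reads} in both cases.

\emph{One component.}
Let $z:=y_M$.
There are more than $2^h$ sets $I$, so $N_I(z)=N_{I'}(z)$ for some $I\neq I'$.
Pick $i$ in exactly one of $I$ and $I'$.
The two valuations differ only on the sets $X_j$, whose elements reach $z$ and lie outside $B_m(y_i)$.
As $y_i$ and $z$ reach each other, their views have equal size.
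Lemma~\ref{l:local} applies to $y_i$ and $z$, contradicting~\eqref{e:reads}.

\emph{Different components.}
Let $f(i):=\max_I|N_I(y_i)|$.
Then $h\geq f(1)\geq f(3)\geq\dots\geq f(2h+3)\geq0$, so $f(i)=f(i+2)$ for some $i$.
Let $z:=y_{i+2}$, choose $J$ with $|N_J(z)|=f(i+2)$, and put $I:=J\setminus\{i\}$ and $I':=J\cup\{i\}$.
The valuations $V_I$ and $V_{I'}$ differ only on $X_i$, so condition (a) holds for $y_i$ and $z$.
No state of $X_i$ is reachable from $z$, since otherwise $z$ would reach $y_{i+1}$.
Hence $N_I(z)=N_{I'}(z)=N_J(z)$.
This set has size $f(i)$, the largest possible size of a view from $y_i$, so (b) holds too.
Again Lemma~\ref{l:local} contradicts~\eqref{e:reads}.
\end{proof}

The first consequence is that a repair must add validities that do not mention the star.

\begin{corollary}\label{c:basic}
If the basic modal logic of $\Cl$ is contained in that of a scattered class, then test-free PDL lacks interpolation over $\Cl$.
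This applies whenever that logic is $\mathsf{K}$, $\mathsf{KD}$, $\mathsf{KT}$, $\mathsf{KB}$ or $\mathsf{KTB}$.
\end{corollary}
\begin{proof}
Let $\Box^{\leq k}\chi:=\bigwedge_{j\leq k}\Box^j\chi$, with dual $\Dia^{\leq k}$.
For letters $t_1,\dots,t_k$ put $\beta_i:=\Box^{\leq k}(t_i\land\bigwedge_{j\neq i}\lnot t_j)$.
A frame is $k$-scattered iff, for some $n$, the basic formula
\[\beta_1\land\Dia^{\leq n}(\beta_2\land\Dia^{\leq n}(\dots\land\Dia^{\leq n}\beta_k))\]
is satisfiable in it.
So $\Cl$ is scattered.
The five logics listed are valid on reflexive symmetric paths, which form a scattered class.
\end{proof}

A class is \emph{cyclic} if there is a $c$ such that $xRy$ implies $x\in B_c(y)$ in all its frames.
Every class of symmetric frames is cyclic.
A class is \emph{deterministic} if in all its frames each state has at most one successor.

\begin{corollary}\label{c:dichotomy}
Let $\Cl$ be cyclic, or deterministic, or closed under subframes and finite direct products.
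Then test-free PDL has interpolation over $\Cl$ iff the star collapses over $\Cl$ and the basic language has interpolation over $\Cl$.

In particular, test-free PDL has interpolation over a universal Horn class iff the star collapses over it.
\end{corollary}
\begin{proof}
Universal Horn classes are closed under subframes and products.
So by Lemma~\ref{l:normal}(ii), Fact~\ref{f:horn} and Theorem~\ref{t:scattered}, it suffices to show that $\Cl$ is scattered if the star does not collapse.
In that case, for every $n$, some frame of $\Cl$ has a shortest path of length $n$.
Name its states $0,\dots,n$.
Among these states, $xRx'$ implies $x'\leq x+1$.

In the deterministic case $B_k(i)=\{i,\dots,i+k\}$ for $i+k\leq n$.
In the cyclic case, if $i<j$ and $B_k(i)$ meets $B_k(j)$, then $j-i\leq k+ck$.
In both cases the frame is $k$-scattered for large $n$.

For the third case, call a frame on states $w_0,\dots,w_g$ a \emph{line} if each $w_i$ with $i<g$ sees $w_{i+1}$, and $w_iRw_j$ implies $|i-j|\leq1$.
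Long lines are $k$-scattered, so it suffices to find a line in $\Cl$ for each $g$.
Take $n:=g^2+g$ and consider the tuples $w_i:=(i,i+1,\dots,i+g^2)$, for $0\leq i\leq g$, in a power of the frame.
If there is no edge $w_jRw_i$ with $i<j$, they form a line.

Otherwise fix such $i<j$ and let $l:=j-i$.
Then $x+l$ sees $x$ whenever $i\leq x\leq i+g^2$.
In the square of the frame, put $v_b:=(b,\,i+l(g-b))$ for $0\leq b\leq g$.
Each $v_b$ with $b<g$ sees $v_{b+1}$.
If $v_b$ sees $v_{b'}$, the first coordinate gives $b'\leq b+1$ and the second gives $l(b-b')\leq1$.
So the $v_b$ form a line.
\end{proof}

For symmetric relations the counting argument also refutes the Beth property, and it does not need Kripke completeness.
We state this for common knowledge.
The language has finitely many boxes $\Box_i$ and one box $\CK$ for the reflexive transitive closure of the union of their relations.
Let $\EK\chi:=\chi\land\bigwedge_i\Box_i\chi$.

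A logic has the \emph{Beth property} if the following holds for each formula $\delta(s)$ of the form $\CK\chi$.
If the logic contains $(\delta(s)\land\delta(s'))\to(s\leftrightarrow s')$ for a fresh $s'$, then it contains $\delta(s)\to(s\leftrightarrow\theta)$ for some $\theta$ in the other letters of $\delta$.
As usual, this follows from interpolation.

\begin{theorem}\label{t:ck}
Let $\Lambda$ contain all formulas of this language that are valid on frames with symmetric relations, and let it be closed under modus ponens, substitution and necessitation.
If $\Lambda$ has the Beth property, then $\EK^nt\to\CK t$ is in $\Lambda$ for some $n$.
In particular this holds for every normal extension of multi-agent $\mathsf{S5}$ with common knowledge.
\end{theorem}
\begin{proof}
Let
\[
\delta(s):=\CK\big((\lnot p\to(s\leftrightarrow r))\land((p\land s)\to\EK s)\land((p\land\lnot s)\to\EK\lnot s)\land\lnot\CK p\big).
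\]
If $\delta(s)$ holds at a state, follow a path from it up to a first $\lnot p$-state.
The value of $s$ is constant along this path and equals the value of $r$ at its end.
So $(\delta(s)\land\delta(s'))\to(s\leftrightarrow s')$ is valid.
Let $\theta$ be given by the Beth property, with modal depth $m$ and $h$ subformulas, and put $n:=(h+2)(2m+3)$.
It suffices to show that $\EK^nt\to\EK^{n+1}t$ is in $\Lambda$, because we can then apply the valid formula $\CK(\chi\to\EK\chi)\to(\chi\to\CK\chi)$ to $\chi=\EK^nt$.

Suppose not, and take a state of the canonical model of $\Lambda$ that satisfies $\EK^nt\land\lnot\EK^{n+1}t$.
The logic contains the symmetry axioms for the $\Box_i$, the $\mathsf{S5}$ axioms for $\CK$, and $\CK\chi\to\Box_i\chi$.
So in the submodel generated by this state, the $\Box_i$ have symmetric relations and $\CK$ is the universal modality.
By closure under substitution, $\Lambda$ is true there under every valuation consisting of definable sets.

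Let $\ell(x)$ be the minimum of $n+1$ and the distance from $x$ to the $\lnot t$-states along the relations of the $\Box_i$.
This function takes all values $0,\dots,n+1$, changes by at most $1$ along an edge, and has definable level sets.
For $1\leq i\leq h+2$ choose $y_i$ with $\ell(y_i)=i(2m+3)$.
Let $Y_i$ and $X_i$ be the sets where $|\ell(x)-\ell(y_i)|$ is at most $m$ and exactly $m+1$, respectively.
All these sets are pairwise disjoint.

For $I\subseteq\{1,\dots,h+1\}$, interpret $p$ as $\bigcup_{i\leq h+1}Y_i$, $r$ as $\bigcup_{i\in I}X_i$, and $s$ as $\bigcup_{i\in I}(X_i\cup Y_i)$.
Then $\delta(s)$ holds, with $y_{h+2}$ witnessing $\lnot\CK p$.
So for $i\leq h+1$, $\theta$ is true at $y_i$ iff $i\in I$.
But two different sets $I$ make the same subformulas of $\theta$ true everywhere.
Their valuations give the same values to all subformulas $\CK\chi$ of $\theta$, and they agree on $p$ and $r$ within $m$ steps of each $y_i$.
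So they give $\theta$ the same value at each $y_i$, a contradiction.
\end{proof}

\section{Corridor Frames and Interpolation}\label{sec:corridor}

We return to a single relation and define the frames for Theorem~\ref{t:main}.

\begin{definition}\label{d:corridor}
A \emph{corridor frame of length} $n\geq1$ is a finite frame with pairwise different distinguished states $z_0,\dots,z_4,o,e,c_1,\dots,c_n,u$ that satisfies the conditions below.
We call the $z_i$ \emph{markers} and all other states \emph{ordinary}.
\begin{enumerate}
\item[(C1)] The state $z_0$ sees nothing, and $z_{i+1}$ sees exactly $z_i$.
\item[(C2)] Each ordinary state sees $e$ and exactly one marker $z_i$. We call $i$ its \emph{colour}.
The only state of colour $0$ is $o$, and the only state of colour $1$ is $e$.
The $c_i$ have colour $2$, $u$ has colour $3$, and some state has colour $4$.
\item[(C3)] In the sequence $e,c_1,\dots,c_n,u$, each state other than $u$ sees exactly the next state, $e$ and its marker.
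\item[(C4)] The state $u$ sees all ordinary states.
\end{enumerate}
\end{definition}

The distance from $e$ to $u$ is $n+1$.
We use the following abbreviations:
\begin{gather*}
\ord:=\Dia^5\top,\qquad \zeta_i:=\Dia^i\top\land\Box^{i+1}\bot,\qquad \gamma_i:=\ord\land\Dia\zeta_i,\\
\Dia_i\chi:=\Dia(\gamma_i\land\chi),\qquad \lambda_n:=\dia{a^*}(\gamma_1\land\Dia_2^n\Dia_3\top).
\end{gather*}
Since $e$ sees itself, $\ord$ defines the ordinary states, $\zeta_i$ defines $z_i$, and $\gamma_i$ defines colour $i$.
These formulas have modal depth at most $6$.
We call $o$, $e$ and the markers \emph{named}, as each is defined by one of them.
At an ordinary state, $\lambda_n$ holds iff the frame has length $n$.

\begin{lemma}\label{l:universal}
At ordinary states of a corridor frame, $[a^*]$ is the universal modality.
Over corridor frames, each test-free formula is equivalent to one using only $[a]$ and $[a^*]$.
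\end{lemma}
\begin{proof}
An ordinary state reaches all ordinary states through $e$ and $u$, and then all markers through a state of colour $4$.
The loop at $e$ lets us adjust the length of such a path modulo any $d$.
Paths from markers have length at most $4$.
So $\dia{(a^d)^*}\chi$ is equivalent to $(\ord\land\dia{a^*}\chi)\lor\bigvee_{j\leq4}\Dia^{dj}\chi$.
Now use Lemma~\ref{l:normal}(i).
\end{proof}

\begin{definition}\label{d:core}
Let $K$ be a corridor frame with a chosen state $\sigma$ of colour $4$, its \emph{socket}.
All states of $K$ except $u$ and $\sigma$ are called \emph{fixed}.
A word $\pi=i_1\dots i_l$ of colours is an \emph{address} of $y$ if there is a path $o=y_0,\dots,y_l=y$ such that, for $1\leq j\leq l$, the state $y_{j-1}$ is fixed and $y_j$ is its only successor of colour $i_j$.
We call $K$ a \emph{core} if each ordinary state has an address.

The class $\Ext(K)$ consists of the corridor frames that contain the states of $K$, have the same distinguished states, give the same colours to the ordinary states of $K$, and give the same successors to its fixed states.
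A core $K'$ \emph{refines} $K$ if $\Ext(K')\subseteq\Ext(K)$.
\end{definition}

For an address $\pi=i_1\dots i_l$ of $y$, put
\[ @_\pi\chi:=\dia{a^*}(\gamma_0\land\Dia_{i_1}\cdots\Dia_{i_l}\chi). \]
In any model over $\Ext(K)$, this formula holds at an ordinary state iff $\chi$ holds at $y$.

The \emph{initial core} $K_n$ consists of the distinguished states and a socket $\sigma$.
Its edges are those required by Definition~\ref{d:corridor} and one edge from $o$ to $\sigma$.
The states $o,\sigma,e,c_i,u$ have the addresses $\varepsilon$, $4$, $1$, $12^i$ and $12^n3$, respectively.

For the next lemma fix test-free formulas $\phi$ and $\psi$, and let $\tau$ be the set of their shared letters.
Write $\equiv_j$ for agreement on all basic $\tau$-formulas of modal depth at most $j$.
This relation has finitely many classes, each defined by a basic $\tau$-formula.
If $v_1\equiv_{j+1}v_2$, then each successor of either state is $\equiv_j$-equivalent to a successor of the other.

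\begin{lemma}\label{l:amalgam}
There is a number $D$, depending only on $\phi$ and $\psi$, with the following property.
Let $K$ be a core and let $\M_1,\M_2$ be models over $\Ext(K)$ such that $\M_1,y\equiv_D\M_2,y$ for all $y\in K$.
Suppose that $\M_1,x_1\equiv_D\M_2,x_2$, that $\M_1,x_1\models\phi$ and that $\M_2,x_2\models\lnot\psi$.
Then $\phi\land\lnot\psi$ is satisfiable over $\Ext(K)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:universal} we may assume that $\phi$ and $\psi$ use only $[a]$ and $[a^*]$.
Let $\Sigma_1$ consist of the subformulas of $\phi$ and all $\zeta_i$ and $\gamma_i$.
Define $\Sigma_2$ in the same way from $\psi$.
The \emph{type} of a state of $\M_i$ is the set of formulas from $\Sigma_i$ that it satisfies.
Put $D:=2^{|\Sigma_1|+|\Sigma_2|}+7$.

Let $P_j$ be the set of pairs of types of states $v_1\in\M_1$ and $v_2\in\M_2$ with $v_1\equiv_jv_2$.
The sets $P_6\supseteq\dots\supseteq P_D$ have at most $D-7$ elements.
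So we can fix $j$ with $6\leq j<D$ and $P_j=P_{j+1}$.

\emph{States.}
Let $W$ be the disjoint union of $K$ and the set of all pairs $(v_1,v_2)$ of unnamed states with $\M_1,v_1\equiv_{j+1}\M_2,v_2$.
For such a pair $w$ put $w^i:=v_i$, and for $w\in K$ put $w^1:=w^2:=w$.
Then $w^1\equiv_{j+1}w^2$ for all $w\in W$. Moreover:
\begin{enumerate}
\item[$(*)$] If $v_1\equiv_jv_2$, then there is a $w\in W$ such that $w^i$ has the type of $v_i$ for $i=1,2$.
\end{enumerate}
Indeed, by $P_j=P_{j+1}$ we may assume $v_1\equiv_{j+1}v_2$.
Since $j\geq6$, the two states are either both unnamed or the same named state.

\emph{Edges.}
Fixed states of $K$ keep their successors from $K$.
Any other $w\in W$ sees $v\in W$ iff, for both $i$, the state $w^i$ has a successor in $\M_i$ with the type of $v^i$.

This frame is in $\Ext(K)$.
If $w$ is not fixed, then $w^1$ and $w^2$ are ordinary and have the same colour.
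Types identify the markers, so $w$ sees the marker of that colour and no other.
It also sees $e$.
New states do not get colour $0$ or $1$, because their components are unnamed.
The state $u$ sees all ordinary states because it does so in both $\M_i$.
Conditions (C1) and (C3) concern only fixed states.

Next we show, for all $w\in W$ and $i=1,2$:
\begin{enumerate}
\item[$(**)$] The types of the $v^i$ with $wRv$ are exactly the types of the successors of $w^i$ in $\M_i$.
\end{enumerate}
A fixed $w$ has the same successors in all three frames.
For any other $w$, one inclusion holds by definition.
For the converse, take a successor of $w^i$.
By $w^1\equiv_{j+1}w^2$ it is $\equiv_j$-equivalent to a successor of the other component.
Applying $(*)$ to these two states gives the required successor of $w$.

Applying $(**)$ to $u$ and adding the markers, we see that the states $w^i$ for $w\in W$ realize all types that occur in $\M_i$.

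\emph{Valuation.}
Interpret the letters of $\phi$ at $w$ as at $w^1$, and those of $\psi$ as at $w^2$.
The two prescriptions agree on $\tau$.
By induction, each subformula of $\phi$ holds at $w$ iff it holds at $w^1$.
The case of $[a]$ is $(**)$.
At ordinary states, the case of $[a^*]$ follows from Lemma~\ref{l:universal} and the previous paragraph.
At a marker it holds because the same markers are reachable in both frames.
The same argument applies to $\psi$ and $w^2$.
Finally, $(*)$ applied to $x_1$ and $x_2$ gives a state satisfying $\phi\land\lnot\psi$.
\end{proof}

A \emph{family} is an infinite set $\Fam$ of cores of pairwise different lengths whose sockets have a common address.
Let $\Ext(\Fam):=\bigcup_{K\in\Fam}\Ext(K)$.
A \emph{refinement} of $\Fam$ is a family obtained by replacing each $K\in\Fam$ by a core $K'$ that refines it.
We now show that one formula can read a different table in each core of a family.

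\begin{lemma}\label{l:table}
Let $\Fam$ be a family and let $\chi_1,\dots,\chi_m$ be basic formulas, with $m\geq1$.
For each $K\in\Fam$, let $Q_K$ be a set of $m$-tuples of sets of ordinary states of $K$ other than $e$.
Then there are a refinement $\{K'\mid K\in\Fam\}$ and a test-free formula $T$ in the letters of the $\chi_i$ such that, at ordinary states of models over $\Ext(K')$,
\[
T\text{ holds}\quad\text{iff}\quad\text{for some }(X_1,\dots,X_m)\in Q_K,\text{ each }\chi_i\text{ is true throughout }X_i.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the common address of the sockets.
Take $K\in\Fam$ with socket $\sigma$, and list the tuples in $Q_K$ as $(X_{j,1},\dots,X_{j,m})$ for $1\leq j\leq l$.
To obtain $K'$, add states $\sigma'$, $b_j$, $g_{j,i}$ and $f_{j,i}$ for $1\leq j\leq l$ and $1\leq i\leq m$, and let $u$ see all of them.
The new states and $\sigma$ see exactly $e$, their marker, and the states listed below.
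States with an index out of range are omitted.
\[
\begin{array}{llll}
\text{state}&\text{colour}&\text{further successors}&\text{address}\\\hline
\sigma&4&\sigma',\ b_1,\ g_{1,1},\dots,g_{l,1}&\pi\\
\sigma'&4&\text{none}&\pi4\\
b_j&2&b_{j+1},\ g_{j,1}&\pi2^j\\
g_{j,i}&3&g_{j,i+1},\ f_{j,i}&\pi2^j3^i\\
f_{j,i}&4&\text{all states in }X_{j,i}&\pi2^j3^i4
\end{array}
\]
The socket of $K'$ is $\sigma'$.
Fixed states of $K$ remain fixed and keep their successors.
So the old addresses remain correct, $K'$ is a core, and it refines $K$.
All new sockets have the address $\pi4$.
Put
\[
T:=@_\pi\,\Dia_3\bigwedge_{i=1}^m\Dia_3^{i-1}\Dia_4\,\Box\big((\ord\land\lnot\gamma_1)\to\chi_i\big).
\]
The first $\Dia_3$ chooses some $g_{j,1}$.
From there $\Dia_3^{i-1}\Dia_4$ leads exactly to $f_{j,i}$, whose ordinary successors other than $e$ form $X_{j,i}$.
The states $\sigma$, $g_{j,i}$ and $f_{j,i}$ are fixed in $K'$, so this holds in every frame of $\Ext(K')$.
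\end{proof}

Call $\theta$ an \emph{ordinary interpolant} for $\phi\to\psi$ over a class of corridor frames if it is test-free, uses only shared letters, and $\phi\to\theta$ and $\theta\to\psi$ hold at all ordinary states of models over that class.

\begin{lemma}\label{l:repair}
Let $\phi$ and $\psi$ be test-free.
\begin{enumerate}
\item[(i)] If $\phi\to\psi$ is valid over $\Ext(K)$ for a core $K$, it has an ordinary interpolant over $\Ext(K)$.
\item[(ii)] If $\phi\to\psi$ is valid over $\Ext(\Fam)$ for a family $\Fam$, it has an ordinary interpolant over $\Ext(\Fam')$ for some refinement $\Fam'$ of $\Fam$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $D$ from Lemma~\ref{l:amalgam}, and let the basic $\tau$-formulas $\chi_1,\dots,\chi_m$ define the classes of $\equiv_D$.
Let $x$ be an ordinary state of a model over $\Ext(K)$.
Its \emph{$K$-profile} is the pair $(k,\rho)$, with $\rho\colon K\to\{1,\dots,m\}$, such that $x\models\chi_k$ and $y\models\chi_{\rho(y)}$ for all $y\in K$.
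A $K$-profile is \emph{good} if it is the profile of an ordinary state satisfying $\phi$ in some model over $\Ext(K)$.

If $\phi\to\psi$ is valid over $\Ext(K)$, then by Lemma~\ref{l:amalgam} every state with a good profile satisfies $\psi$.
So any test-free $\tau$-formula expressing that the profile is good is an ordinary interpolant.

(i) Choose an address $\pi(y)$ for each ordinary $y\in K$.
Take the disjunction, over the finitely many good profiles $(k,\rho)$, of
\[
\chi_k\land\bigwedge_{y\in K\text{ ordinary}}@_{\pi(y)}\chi_{\rho(y)}\land\bigwedge_{i\leq4}\dia{a^*}(\zeta_i\land\chi_{\rho(z_i)}).
\]

(ii) The formulas $\chi_i$ do not depend on $K$.
The \emph{head} of a profile $(k,\rho)$ is the tuple $H=(k,\rho(e),\rho(z_0),\dots,\rho(z_4))$.
There are at most $m^7$ heads, and each is described, independently of $K$, by
\[
\eta_H:=\chi_k\land\dia{a^*}(\gamma_1\land\chi_{\rho(e)})\land\bigwedge_{i\leq4}\dia{a^*}(\zeta_i\land\chi_{\rho(z_i)}).
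\]
For $K\in\Fam$, let $Q_K^H$ consist of the tuples $\big(\rho^{-1}(i)\setminus\{e,z_0,\dots,z_4\}\big)_{1\leq i\leq m}$, where $(k,\rho)$ ranges over the good $K$-profiles with head $H$.

Apply Lemma~\ref{l:table} once for each head $H$ in turn, using these sets of tuples, to obtain formulas $T_H$.
This is possible because refinements of $K$ still contain the states of $K$.
Each $T_H$ keeps its meaning under the later refinements, because they only shrink the classes of frames.
Let $\Fam'$ be the final family.
If $K'\in\Fam'$ comes from $K$, then a model over $\Ext(K')$ is also a model over $\Ext(K)$.
In it, $\bigvee_H(\eta_H\land T_H)$ holds at exactly those ordinary states whose $K$-profile is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $A$ be an infinite set of positive integers and start with the family $\Fam_0:=\{K_n\mid n\in A\}$.
Enumerate all test-free implications as $\phi_i\to\psi_i$ for $i\in\Nats$.
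Given $\Fam_i$, distinguish two cases.
\begin{itemize}
\item If $\phi_i\to\psi_i$ is valid over $\Ext(\Fam_i)$, take a refinement $\Fam_i'$ and an ordinary interpolant $\theta_i$ over $\Ext(\Fam_i')$ from Lemma~\ref{l:repair}(ii).
Choose any $K^i\in\Fam_i'$.
\item Otherwise let $\Fam_i':=\Fam_i$, and choose $K^i\in\Fam_i'$ such that $\phi_i\to\psi_i$ is not valid over $\Ext(K^i)$.
\end{itemize}
In both cases put $\Fam_{i+1}:=\Fam_i'\setminus\{K^i\}$, which is again a family.
Let $n_i$ be the length of $K^i$.
The $n_i$ are pairwise different elements of $A$, and $\Ext(K^j)\subseteq\Ext(\Fam_i')$ whenever $j\geq i$.
Define
\[\Cl_A:=\bigcup_{i\in\Nats}\Ext(K^i).\]

(i) Suppose $\phi_i\to\psi_i$ is valid over $\Cl_A$.
Then it is valid over $\Ext(K^i)$, so the first case applied at stage $i$.
Hence $\theta_i$ is an ordinary interpolant over $\Ext(K^j)$ for all $j\geq i$.
For each $j<i$, Lemma~\ref{l:repair}(i) gives an ordinary interpolant $\xi_j$ over $\Ext(K^j)$.
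So
\[
\theta:=\bigvee_{j<i}(\lambda_{n_j}\land\xi_j)\lor\Big(\theta_i\land\bigwedge_{j<i}\lnot\lambda_{n_j}\Big)
\]
is an ordinary interpolant over $\Cl_A$.

It remains to treat the markers.
Truth at $z_k$ depends only on the valuation on $z_0,\dots,z_k$.
The state $z_k$ together with a valuation of the shared letters on this chain is described by $\zeta_k\land\bigwedge_{l\leq k}\Dia^{k-l}\kappa_l$, where $\kappa_l$ is the conjunction of the shared literals true at $z_l$.
Let $\mu$ be the disjunction of those descriptions that are satisfiable together with $\phi_i$ at a marker.
Then $\phi_i\to\mu$ holds at markers.
Wherever $\mu$ holds, we can make $\phi_i$ true by changing only its unshared letters, so $\psi_i$ holds there.
Thus $(\ord\land\theta)\lor\mu$ is an interpolant over $\Cl_A$.
By Lemma~\ref{l:universal} it can be written with $[a]$ and $[a^*]$ only.

(ii) In $K^i$ the distance from $e$ to $u$ is $n_i+1$, and these numbers are unbounded.

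(iii) Consider a formula in $[a]$ and $[a^*]$ of modal depth $m$.
Add to $K^0$ two disjoint paths $v_0R\cdots Rv_{m+1}$ and $w_0R\cdots Rw_{m+1}$, whose states also see $e$ and $z_2$ and are seen by $u$.
The result is in $\Ext(K^0)$.
Let $p$ hold exactly on the two paths, $r$ only at $v_{m+1}$, and other letters nowhere.
Then $\dia{(p?;a)^*}r$ holds at $v_0$ and fails at $w_0$.
Formulas $[a^*]\chi$ have the same value at all ordinary states.
So by induction, for $k\leq m$, the states $v_k$ and $w_k$ agree on formulas in $[a]$ and $[a^*]$ of depth at most $m-k$.
In particular the given formula does not separate $v_0$ from $w_0$.
By Lemma~\ref{l:universal} this proves (iii).

Finally, the numbers $n$ for which $\lambda_n$ is satisfiable over $\Cl_A$ form an infinite subset of $A$.
There are continuum many infinite sets $A$ with pairwise finite intersections, and these give pairwise different logics.
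\end{proof}

\section{Methodology}\label{sec:method}

The results and the text were produced by a large language model.
Unlike the proofs in~\cite{Gat26}, those given here have not been formalized.
Beyond textbook material they rely only on Fact~\ref{f:lengths} and, for the last sentence of Corollary~\ref{c:dichotomy}, on Fact~\ref{f:horn}.

Each stage of the construction of $\Cl_A$ asks whether an implication is valid over infinitely many cores, and we give no algorithm for this.
We leave open whether a logic as in Theorem~\ref{t:main} can be decidable or finitely axiomatizable, and whether an elementary class of frames can satisfy conditions (i) and (ii) of that theorem.

\end{document}
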